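# Sparse and Exactly Greedy: Lossless Sparsification of Submodular Facility Location Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Large facility location problems are often solved by keeping $t$ benefits per item and running the greedy algorithm on what remains. This saves memory, but it can change the solution. We ask how many times one must return to the $n\times n$ benefit matrix to recover the $k$ picks of the unsparsified greedy algorithm, using only the memory of a $t$-nearest neighbor graph. We show that the answer is $\min\{k,n/t\}$ scans, up to logarithmic factors, for all $k$ and $t$. The algorithm is deterministic and the lower bound is unconditional. Applied recursively, the same sparsifier computes the exact greedy solution in time $O(n^{2.49999})$ for every $k$, compared with the standard $O(n^2k)$.

## 1 Introduction

The submodular facility location (SFL) problem asks for $k$ representatives that serve a dataset as well as possible. The standard method is the greedy algorithm. It achieves a $(1-1/e)$-approximation [1, 2], which is optimal unless P = NP [3]. However, it consults all $n^2$ pairwise benefits before each pick. If they do not fit in memory, they are reread or recomputed $k$ times.

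Wei, Iyer, and Bilmes [4] proposed running greedy on the $t$-nearest neighbor graph. Lindgren, Wu, and Dimakis [5] proved that $t=O(\frac nk\log\frac nk)$ loses at most a factor of two on every input. Their later paper [6] also measures how much of the *true greedy set* is recovered, as a proxy for the interpretability of the summary. No guarantee is possible for this measure. A column ranked $t+1$ in every row is absent from the graph, yet it can be the first greedy pick.

Sketching [7] and sample-and-prune methods [8] use little memory and few rounds, but they also preserve only the approximation factor. Among exact methods, lazy evaluation [9] has no better worst case than plain greedy, and BanditPAM [10] needs distributional assumptions. In $k$-medoids clustering, where greedy is called BUILD, its $O(n^2k)$ cost has become the bottleneck [11].

We determine what exactness costs. With $O(nt)$ memory, $\tilde\Theta(\min\{k,n/t\})$ scans are necessary and sufficient. So the sparsity $t\approx n/k$ from [5] is also a threshold for exact computation. Below it, no method saves more than a polylogarithmic factor in scans. Above it, the number of scans falls in proportion to the memory.

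Our sparsifier keeps the columns whose selection would make few other entries obsolete. We guess a sequence of picks from these columns and keep its correct prefix, a pattern that also appears in adaptive sequencing [12]. A recursive version gives, to our knowledge, the first published subcubic worst-case bound for exact greedy. The results are theoretical, and we report no experiments.

## 2 Problem Formulation and Background

Let $C\in\mathbb R_{\ge0}^{I\times V}$ with $|I|=|V|=n$. For $A\subseteq V$, let $\beta_i(A)=\max_{j\in A}C_{ij}$, with $\beta_i(\emptyset)=0$. The SFL objective is $F(A)=\sum_i\beta_i(A)$, and the gain of column $j$ is
$$g_j(A)=\sum_{i\in I}\max\{C_{ij}-\beta_i(A),0\}.$$
*Greedy on $S$ from $A$* repeatedly adds to $A$ the column of $S\setminus A$ with the largest gain, breaking ties by smallest index.

**Exact Greedy Problem.** Given $C$ and $k\le n$, list the first $k$ picks of greedy on $V$ from $\emptyset$.

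A *scan* presents the rows of $C$ one at a time, in an order the algorithm does not control. The $t$-nearest neighbor graph can be built in one scan with $O(nt)$ words. Plain greedy uses $k$ scans and $O(n)$ words.

For integer benefits of size $n^{O(1)}$, a word has $O(\log n)$ bits. Our algorithms also work for real benefits, and runtimes count arithmetic operations at unit cost. Logarithms are in base two, and $H_s=1+\frac12+\dots+\frac1s$ with $H_0=0$.

## 3 Using Sparsified Benefit Matrices Without Loss

### 3.1 Algorithm and Guarantee

Call the entry $(i,j)$ *live* at $A$ if $C_{ij}>\beta_i(A)$. Only live entries contribute to gains, and a dead entry stays dead as $A$ grows. Let $s_j=s_j(A)$ be the number of live entries in column $j$. Give each of them the weight $w_j=2^{-\lceil\log s_j\rceil}$, so that $\frac1{2s_j}<w_j\le\frac1{s_j}$.

Fix $S\subseteq V$. The *damage* of a column $j\in S$ is the weight that picking it would kill within $S$:
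$$D_j=\sum_{i\in I}\ \sum_{j'\in S:\ \beta_i(A)<C_{ij'}\le C_{ij}}w_{j'}.$$
The *$R$-shortlist* of $S$ at $A$ is $S'=\{j\in S\setminus A: D_j\le R\}$.

Algorithm 1 stores the live entries of a shortlist, runs greedy on them, and checks the result. For a sequence $\tau$, let $\mathrm{Check}(S,A,\tau)$ be the longest prefix of $\tau$ that agrees with greedy on $S$ from $A$, followed by the next pick of that greedy run if there is one. It can be read off from the gains of all columns of $S$ after each prefix of $\tau$.

**Algorithm 1** ShortlistGreedy for SFL

```
Input: benefit matrix C, budget k, sparsity t
A ← empty list
while |A| < k:
    scan 1: count the live entries s_j of every column
    scan 2: compute every damage D_j, with S = V
    scan 3: store the live entries of the (t/H_n)-shortlist S'
    τ ← the next t picks of greedy on S' from A (fewer if S' runs out)
    scan 4: compute the gain of every column after every prefix of τ
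    append Check(V, A, τ) to A
return the first k elements of A
```

**Theorem 1.** *For all $1\le t,k\le n$, Algorithm 1 solves the Exact Greedy Problem with $O(nt)$ words of memory and $O(\min\{k,\frac nt\log^2n\})$ scans.*

For example, if $k=n/10$ and $t=\sqrt n$, the number of scans falls from $\Theta(n)$ to $\tilde O(\sqrt n)$. Nonnegativity is the only assumption on $C$.

The proof uses the potential
$$\Phi_S(A)=\sum_{j\in S}H_{s_j(A)},$$
which lies in $[0,nH_n]$ and never increases as $A$ grows. The main step is the following lemma.

**Lemma 2.** *Let $S'$ be the $R$-shortlist of $S$ at $A$.*

*(a) The columns of $S'$ contain at most $8nRH_n$ live entries.*

*(b) If $A'\supseteq A$ contains a column of $S\setminus(A\cup S')$, then $\Phi_S(A)-\Phi_S(A')>R$.*

So the columns of low damage always form a sparse matrix, and greedy can pick outside them only rarely. The proofs are in Appendix A.

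### 3.2 Lower Bound

Theorem 1 is optimal up to logarithmic factors, even among algorithms that store arbitrary functions of the entries.

**Theorem 3.** *Let $1\le t,k\le n$. Suppose a randomized algorithm uses $O(nt)$ words of $O(\log n)$ bits and solves the Exact Greedy Problem with probability at least $2/3$ on every matrix of integers of size $n^{O(1)}$. Then it makes $\Omega(\min\{k,n/t\}/\log^5n)$ scans. This holds even when $I=V$ and $C$ is a matrix of dot products of nonnegative vectors.*

The proof, in Appendix B, shows that greedy can execute a program in which each lookup reads a new table of about $n^2/k$ bits. The usual pointer chasing bounds [13] are at most about the size of one table, and we need the size of all the tables together.

We therefore follow many pointers at once and update them reversibly. The construction is in the spirit of those used in bounded-storage cryptography [14] and parallel lower bounds [15]. A lifting theorem [16] then turns a query bound into a bound on scans.

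### 3.3 Runtime

Greedy on a shortlist is itself an instance of the problem, so it can be sparsified again. The checks then become products of sparse matrices with thin dense matrices.

**Theorem 4.** *Let $\delta=1.5\cdot10^{-5}$. With no limit on memory, the Exact Greedy Problem can be solved deterministically in time $O(n^2k^{1/2-\delta}\log^4n)$. This is $O(n^{2.49999})$ for every $k$.*

If each product is computed either directly or by dense matrix multiplication, our recursion gives $n^2\sqrt k$ at best, even when $\omega=2$. To go below this we transpose the thin product algorithm of Alman and Vassilevska Williams [17], which builds on [18, 19]. We extend it to wider matrices using the idea of [20]. The hidden constants in Theorem 4 are enormous, unlike those in Theorem 1. The proof is in Appendix C.

## Appendix A: Proof of Theorem 1

**Proof of Lemma 2.** (a) Number the columns of $S'$ that have live entries so that $s_1\ge s_2\ge\cdots$. Fix $q$, and let $y_i$ be the total weight of the live entries of row $i$ in columns $1,\dots,q$. Then
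$$\sum_iy_i=\sum_{j\le q}w_js_j\ge q/2.$$
Every live entry is counted in the damage of its own column. Of two live entries in the same row, at least one is counted in the damage of the other's column. Using this and then Cauchy–Schwarz,
$$\frac{qR}{s_q}\ \ge\ \sum_{j\le q}w_jD_j\ \ge\ \frac12\sum_iy_i^2\ \ge\ \frac{q^2}{8n}.$$
Hence $s_q\le8nR/q$. Summing over $q$ proves (a).

(b) Let $j$ be the column in question, so $D_j>R$. Every entry counted in $D_j$ is dead at $A'$. If a column $j'$ loses $x$ of its $s$ live entries, its potential falls by $H_s-H_{s-x}\ge x/s\ge xw_{j'}$. The total drop is therefore at least $D_j$. ∎

**Lemma 5.** *Let $S'$ be the $R$-shortlist of $S$ at $A$, and let $\tau$ be a prefix of greedy on $S'$ from $A$. Let $A'$ be $A$ extended by $\mathrm{Check}(S,A,\tau)$. Then one of the following holds:*

1. *$S\subseteq A'$;*
2. *all of $\tau$ is accepted, and $\tau$ does not exhaust $S'$;*
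3. *$\Phi_S(A)-\Phi_S(A')>R$.*

*Proof.* If greedy on $S$ has no pick after the accepted prefix, we are in case 1. Otherwise let $j$ be that pick. If $j\notin S'$, Lemma 2(b) gives case 3. If $j\in S'$, then $j$ is also the next pick of greedy on $S'$. By maximality, the accepted prefix is then all of $\tau$. Since $j$ is not in $\tau$, we are in case 2. ∎

**Proof of Theorem 1.** The output is correct by the definition of Check.

When row $i$ is in memory, we can compute $\beta_i$ for $A$ and for $A$ extended by any prefix of $\tau$. Counts, damages and gains are sums over rows, so each takes one scan. The shortlist has at most $8nt$ live entries by Lemma 2(a), and the table of gains has at most $n(t+1)$ entries. The memory is therefore $O(nt)$ words.

Every iteration adds a pick, so there are at most $k$ iterations. By Lemma 5, every iteration but the last either adds at least $t$ picks or lowers $\Phi_V$ by more than $t/H_n$. So there are also at most $1+k/t+nH_n^2/t$ iterations. ∎

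## Appendix B: Proof of Theorem 3

Assume $n$ is large, and put
$$k_0=\min\{k,\lfloor n/10\rfloor\},\quad \lambda=\Big\lfloor\log\frac n4\Big\rfloor,\quad \lambda'=\Big\lfloor\log\frac n{4k_0}\Big\rfloor,\quad N=2^{\lambda+\lambda'}\ge\frac{n^2}{64k_0}.$$

### B.1 Greedy Executes Lookup Programs

A *program* is a list of instructions, each of which defines one bit. There are two kinds.

- A *gate* applies a fixed function to at most two earlier bits. It has length 1.
- A *lookup* applies its own table $T:\{0,1\}^\lambda\times\{0,1\}^{\lambda'}\to\{0,1\}$ to an address made of earlier bits. It has length $\lambda+1$.

Each table is known to one player, Alice or Bob. The rest of the program is public.

**Lemma 6.** *For every program of total length at most $k_0$, there is an $n\times n$ benefit matrix of integers of size $n^{O(1)}$ whose first $k_0$ greedy picks reveal all the program's bits. The rows and columns can be divided publicly between the players so that each player knows all entries in their own rows and columns.*

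*Proof.* We divide the program into *steps*. Each step has its own group of columns. Each column carries a *guess* of the step's input bits and a *label* in $\{0,1\}$.

A gate is one step. It has one column for each guess, labeled with the gate's value on that guess.

A lookup starts with $\lambda$ *selector* steps, of which the $a$-th is a gate that copies address bit $a$. It ends with a *read* step, whose inputs are the last $\lambda'$ address bits. The read step has two columns for each guess, labeled 0 and 1.

There are three kinds of rows. Entries not specified are zero.

- **Clock rows.** Step $r$ has one row, with entry $2n^3(k_0+1-r)$ in each of its columns.
- **Wire rows.** For each input of step $r$, produced by an earlier step $r'$, there are two rows $v=0,1$. Row $v$ has entry $n^2$ in the columns of step $r'$ labeled $1-v$, and in the columns of step $r$ that guess $v$ for this input.
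- **Data rows.** Each player $P$ has rows $(P,i)$ for $i\in\{0,1\}^\lambda$. Suppose the $e$-th lookup uses $P$'s table $T$. The column of its $a$-th selector labeled $\sigma$ has entry $e$ in the rows $(P,i)$ with $i_a\ne\sigma$. Its read column with guess $y$ and label $\sigma$ has entry $e$ in the rows $(P,i)$ with $T(i,y)=\sigma$.

There are at most $k_02^{\lambda'+1}\le n$ columns. Since $\lambda'\le\lambda$, there are at most $4k_0$ wire rows, and so at most $5k_0+n/2\le n$ rows in all. Pad the matrix with zeros. Give Bob his data rows and the read columns of his lookups, and give Alice everything else. Each player then knows their own rows and columns.

The data rows contribute less than $n^2$ to any gain. The data and wire rows together contribute at most $n^3$. The clock rows therefore force greedy to pick one column from each step, in order.

We show by induction that the picked label is the correct bit. When step $r$ is reached, exactly one of the two wire rows of each input is still live, namely the row whose $v$ is the true value. A column earns $n^2$ for each input it guesses correctly, so the picked column guesses all its inputs correctly. This settles gates and selectors.

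Now consider the read step of lookup $e$, with address $(i^*,y^*)$. The selectors have raised $\beta$ to $e$ on every row $(P,i)$ with $i\ne i^*$. On row $(P,i^*)$ we still have $\beta<e$. Of the two columns with guess $y^*$, only the one labeled $T(i^*,y^*)$ gains anything from the data rows, so it is picked. ∎

### B.2 A Function That Needs Many Rounds of Queries

Let $d=\lceil\log(100n)\rceil$ and $\ell=d\log N$, and identify $\{0,1\}^\ell$ with $[N]^d$. A *stage* consists of $2d$ tables $f_1,\dots,f_d,f'_1,\dots,f'_d:[N]\to\{0,1\}^\ell$. It maps a state $(x,y)$ to $(x',y')$, where
$$x'=x\oplus\bigoplus_{e=1}^df_e(y_e),\qquad y'=y\oplus\bigoplus_{e=1}^df'_e(x'_e).$$
These are two Feistel rounds, so the map is a permutation for every choice of tables. The function $\mathrm{Chain}$ takes the tables of $K\le n$ stages and applies the stages in order to $(0,0)$.

**Lemma 7.** *Suppose a randomized algorithm computes $\mathrm{Chain}$ with probability at least $1/2$ on every input, using $q$ rounds of parallel queries and $Q$ bit queries in total. Then $q+2Q/N\ge K$.*

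*Proof.* Suppose that $q+2Q/N<K$. Take uniformly random tables and fix the algorithm's coins.

A table cell is *touched* once any of its bits has been queried. A stage is *light* if each of its tables has at most $N/2$ touched cells. At most $2Q/N$ stages ever cease to be light.

Let $r_0=1$. Let $r_u$ be the first stage after $r_{u-1}$ that is light when the queries of rounds $1,\dots,u$ are counted. It exists for all $u\le q$, since otherwise $K\le q+2Q/N$.

The *view* after round $u$ consists of all touched cells and all tables of the stages before $r_u$. It determines the queries of round $u+1$, and hence $r_{u+1}$. Each set of revealed cells is thus determined by the previous view. It follows that, given the view, all other cells are independent and uniform.

The view also determines the state $(x,y)$ entering stage $r_u$. Call the view *good* if some cell $f_e(y_e)$ of that stage is untouched. The initial view is good.

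Condition on a good view. Then $x'$ is uniform. Since the stage is light, all the cells $f'_e(x'_e)$ are touched with probability at most $2^{-d}$. If one of them is untouched, $y'$ is uniform given $x'$. So $(x',y')$ is within $2^{-d}$ of uniform in total variation.

This state is independent of the later stages given the view, and those stages are permutations. Hence every later state is also within $2^{-d}$ of uniform.

Apply this to the state entering $r_{u+1}$. That stage is light, and its touched cells are determined by the current view. So the next view fails to be good with probability at most $2\cdot2^{-d}$.

If the last view is good, the algorithm's answer is correct with probability at most $2^{-d}+2^{-2\ell}$. Its overall success probability is at most $(2q+2)2^{-d}<1/2$, a contradiction. ∎

### B.3 From Queries to Scans

We use the round-preserving randomized lifting theorem of [16, Section 5], specialized to the inner product modulo 2.

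**Lifting Theorem.** *There are constants $c_0,c_1$ with the following property. Let $h$ be a function on $\{0,1\}^M$, with $M\ge2$, and let $b=\lceil c_0\log M\rceil$. Alice holds $u_1,\dots,u_M\in\{0,1\}^b$ and Bob holds $v_1,\dots,v_M\in\{0,1\}^b$. Suppose a public-coin protocol with $q$ messages and $c\le bM$ bits outputs $h(\langle u_1,v_1\rangle,\dots,\langle u_M,v_M\rangle)$ with probability at least $2/3$ on every input. Then $h$ can be computed with probability at least $1/2$ on every input, using at most $c_1q$ rounds and $c_1(c/b+1)$ queries.*

**Proof of Theorem 3.** Let $K=\lfloor k_0/(c_2\log^5n)\rfloor$ for a large constant $c_2$. If $K=0$, the theorem only asserts that one scan is needed. Otherwise take $h=\mathrm{Chain}$. Then $M=2Kd\ell N$ and $b=\Theta(\log n)$.

A stage reads $2d\ell=O(\log^3n)$ bits. Each is an inner product, which a program obtains with $2b$ lookups and $O(b)$ gates. So a stage has length $O(\log^5n)$, and for large $c_2$ the whole program has length at most $k_0$.

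Build the matrix of Lemma 6, and place Alice's rows before Bob's. The players simulate a $p$-scan algorithm by exchanging its memory, and Bob announces the final state. This takes $2p$ messages and $c=O(pnt\log n)$ bits.

If $c>bM$, then $pnt=\Omega(KN)$. Otherwise we apply the Lifting Theorem and Lemma 7. In both cases,
$$p+\frac{pnt}{N}=\Omega(K).$$
Since $N\ge n^2/(64k_0)$, we get $p\,(1+tk_0/n)=\Omega(k_0/\log^5n)$. This gives the claimed bound.

For the last assertion, build $C$ as above with half the dimension, and let $D$ exceed all its row and column sums. Consider
$$\begin{pmatrix}D\cdot\mathrm{Id}&C\\ C^{\mathsf T}&3D\cdot\mathrm{Id}\end{pmatrix}.$$
As long as only columns of the second block have been picked, an unpicked column of that block has gain $3D$ plus its gain in $C$. A column of the first block has gain at most $2D$. So greedy makes the same picks as on $C$.

By Lemma 6, each row of this matrix is known to one player. The matrix is a nonnegative diagonal matrix plus a nonnegative combination of matrices $(e_a+e_{a'})(e_a+e_{a'})^{\mathsf T}$, where the $e_a$ are standard basis vectors. It is therefore a Gram matrix of nonnegative vectors. ∎

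## Appendix C: Proof of Theorem 4

### C.1 Sparse Times Thin Products

We use the following bound [21, 22, 23]. For fixed $x\ge1/2$, an $n\times n$ matrix can be multiplied by an $n\times n^x$ matrix in
$$n^{1+x+1/(4x)+o(1)}\tag{1}$$
operations. The next lemma adapts the techniques of [17, 20]. We prove it in full because we need a sparse input matrix, whereas [17] computes a sparse set of outputs.

**Lemma 8.** *Let $1\le k\le n$ and $L\ge1$. An $n\times n$ zero-one matrix $W$ with $M$ ones can be multiplied by a real $n\times L$ matrix in time $O\big((M+n^2L/k)\,k^{1/2-\delta}\big)$.*

*Proof.* By cutting $W$ into $k\times k$ blocks, we may assume that $k=n$. We may also assume that $n$ is large. Put $L^*=\lceil n^{1/2+2\delta}\rceil$.

If $L\le n^{1/2-\delta}$, multiply directly in time $O((M+n)L)$. If $L\ge L^*$, apply (1) to groups of $L^*$ columns. This costs $(L/L^*)\,n^{2+8\delta^2+o(1)}=O(Ln^{3/2-\delta})$.

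In the remaining range, pad to $L^*$ columns. It suffices to achieve time
$$O(n^{2-2\delta}+Mn^{1/2-\delta}).\tag{2}$$

*Schönhage's identity.* Take variables $x_a,y_b,z_{ab}$ for $a,b\in[3]$, variables $u_{ab},v_{ab}$ for $a,b\in[2]$, and a variable $w$. Extend $u$ and $v$ to $3\times3$ arrays by
$$u_{a3}=0,\quad u_{3b}=-u_{1b}-u_{2b},\qquad v_{3b}=0,\quad v_{a3}=-v_{a1}-v_{a2}.$$
The columns of $u$ and the rows of $v$ sum to zero. Therefore
$$\begin{aligned}&\sum_{a,b\le3}(x_a+u_{ab})(y_b+v_{ab})(z_{ab}+w)-\Big(\sum_ax_a\Big)\Big(\sum_by_b\Big)w\\&\qquad=w\sum_{a,b\le2}u_{ab}v_{ab}+\sum_{a,b\le3}z_{ab}(x_a+u_{ab})(y_b+v_{ab}).\end{aligned}$$
This is trilinear in the three groups $(x,u)$, $(y,v)$ and $(z,w)$. Index the ten products on the left by $[3]^2\cup\{0\}$, with $0$ for the subtracted one.

*Tensor power.* Let $\eta=3\cdot10^{-4}$, $m=\lfloor\eta\log_3n\rfloor$ and $h=28m$. In the $h$-th tensor power, the variables are strings of length $h$. Keep only the strings with exactly $m$ symbols of type $u$, $v$ or $w$, and set the others to zero.

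In a surviving monomial, each $w$ position is also a $u$ position and a $v$ position. So the three sets of $m$ positions coincide, and every other position contributes a factor $x_ay_bz_{ab}$. We obtain $\binom hm$ independent matrix multiplication forms, each with dimensions $3^{h-m},3^{h-m},4^m$.

Let $\kappa=\lfloor\binom hm^{1/2}\rfloor$ and $P=\kappa3^{h-m}$. Arrange $\kappa^2$ of these forms in a square grid and set the rest to zero. Identify the first group of variables along grid rows and the second group along grid columns. This gives
$$\sum_{i,j\le P}\ \sum_{e\le4^m}X_{ie}Y_{je}Z_{ij}=\sum_\rho\alpha_\rho(X)\,\alpha'_\rho(Y)\,\gamma_\rho(Z),\tag{3}$$
where $\rho$ ranges over $([3]^2\cup\{0\})^h$ and the three factors are integer linear forms. A variable $Z_{ij}$ occurs in $\gamma_\rho$ only if $\rho$ agrees with its string outside the $m$ positions of type $w$.

We have $\binom hm9^{h-m}\le4P^2$. Since $\binom hm\le(28\mathrm e)^m\le81^m$, we also have $P\le3^{29m}\le n^{29\eta}$.

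*Two counts.* Call $\rho$ *dense* if it has at most $3m/4$ zeros. There are $c_s=\binom hs9^{h-s}$ strings with $s$ zeros, and for $s\le m$,
$$\frac{c_{s-1}}{c_s}=\frac{9s}{h-s+1}\le\frac13.$$
So there are $O(3^{-m/4}P^2)$ dense strings. The number of other strings in which a given $Z_{ij}$ occurs is at most
$$\sum_{s<m/4}\binom ms9^s\ \le\ 27^{m/4}\Big(1+\frac13\Big)^m\ =\ 4^m3^{-m/4}.$$

*The algorithm.* Comparing coefficients of $X_{ie}$ in (3) expresses each entry of $ZY$ as a linear combination of the products $\gamma_\rho(Z)\alpha'_\rho(Y)$. This identity is bilinear, so it also holds for matrix blocks.

For $Z$, substitute $W$ cut into blocks of side $n'=\lceil n/P\rceil$. For $Y$, substitute the thin matrix cut into $n'\times L'$ blocks, where $L'=\lceil L^*/4^m\rceil\le\sqrt n$. Since $10^h\le n^{0.02}$, all linear combinations together cost $O(n^{0.02}(M+nL^*))$, which is within (2).

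For strings that are not dense, multiply directly. By the second count, this costs
$$O(M\cdot4^m3^{-m/4}L')=O(Mn^{1/2+2\delta-\eta/4})=O(Mn^{1/2-\delta}).$$

For dense strings, use (1). Write $n'=n^{1-\nu}$, where $\nu$ tends to a constant in $[0,29\eta]$. Taking $x=1/(2-2\nu)$, each product costs $n'^2\,n^{\nu^2/2+o(1)}$. By the first count, the total is at most
$$n^{2-\eta/4+(29\eta)^2/2+o(1)}.$$
Finally, $\eta/4-(29\eta)^2/2>3.7\cdot10^{-5}>2\delta$, which proves (2). ∎

### C.2 Checking a Sequence

**Lemma 9.** *Given $\beta(A)$, the $M$ live entries of $S$ at $A$, and a sequence $\tau$ of $b$ distinct columns of $S\setminus A$, we can compute $\mathrm{Check}(S,A,\tau)$ in time $O\big((M+n^2(b+1)/k)\,k^{1/2-\delta}\log n\big)$.*

*Proof.* For $0\le r\le b$, let $A_r$ be $A$ extended by the first $r$ columns of $\tau$. Tabulate all the values $\beta_i(A_r)$. For each live entry, find by binary search the number $e_{ij}\le b+1$ such that the entry is live at $A_r$ exactly when $r<e_{ij}$. Then
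$$g_j(A_r)=\sum_{i:\,r<e_{ij}}C_{ij}-\sum_{i:\,r<e_{ij}}\beta_i(A_r).$$
Suffix sums give the first term for all $j$ and $r$ in time $O(M+n(b+1))$.

For the second term, split each range $[0,e_{ij})$ into dyadic intervals, at most one of each length. For each dyadic interval $J\subseteq\{0,\dots,b\}$, let $W_J$ have a one in position $(j,i)$ if $J$ is used for $e_{ij}$. Multiply $W_J$ by the $n\times|J|$ matrix $(\beta_i(A_r))_{i\in I,\,r\in J}$, and add up the results for each pair $(j,r)$.

The intervals of one length involve at most $M$ ones and $b+1$ columns in total. There are $O(\log n)$ lengths, so Lemma 8 gives the stated time. The gains determine Check. ∎

### C.3 The Recursion

**Proof of Theorem 4.** Define the *progress on $S$* of an extension from $A$ to $A'$ as
$$|A'\setminus A|+\frac kn\big(\Phi_S(A)-\Phi_S(A')\big).$$
Progress adds over consecutive extensions. For $S'\subseteq S$, progress on $S$ is at least progress on $S'$.

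For $B$ a power of two, define $\mathrm{Advance}(S,A,B)$ as follows. If $B=1$, return the next greedy pick on $S$, if there is one. Otherwise perform these steps twice, and return the picks that were added.

1. Let $S'$ be the $\frac{nB}{2k}$-shortlist of $S$ at $A$.
2. Let $\tau=\mathrm{Advance}(S',A,B/2)$.
3. Extend the local copy of $A$ by $\mathrm{Check}(S,A,\tau)$.

*Correctness.* We claim that the call returns a prefix of greedy on $S$ from $A$, of length at most $3B-2$, which either exhausts $S$ or makes progress at least $B$ on $S$.

This is clear for $B=1$. For $B>1$, induction bounds the length by $2(3B/2-2+1)=3B-2$. Now apply Lemma 5 to each of the two repetitions. In case 1, $S$ is exhausted. In case 2, the repetition makes progress at least $B/2$ by induction. In case 3, the drop in potential alone gives progress more than $B/2$. This proves the claim.

Call $\mathrm{Advance}(V,\emptyset,B_0)$, where $B_0$ is the least power of two that is at least $k(1+H_n)$. The potential accounts for at most $kH_n$ of the progress. So the call returns at least $k$ picks, and we output the first $k$.

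*Runtime.* Each call receives $\beta(A)$ and the live entries of its set $S$. By Lemma 2(a), a call with parameter $B$ has $M\le8H_nn^2B/k$ live entries. This also holds at the root, where $M\le n^2$.

Damages are computed in time $O(M\log n+n)$ by sorting each row and taking prefix sums. By Lemma 9, the cost of a call, apart from its recursive calls, is
$$O\Big(\frac Bk\,n^2k^{1/2-\delta}\log^2n\Big).$$
There are at most $B_0/B$ calls with parameter $B$, there are $O(\log n)$ values of $B$, and $B_0=O(k\log n)$. The total time is $O(n^2k^{1/2-\delta}\log^4n)$. ∎
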